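# A Pointwise Multiplier Rule under the Regularity Condition for Vector Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector problems with an objective in $\mathbb R^n$ and a constraint $0\in F(x)$, where $F$ is a continuous mapping with closed convex values between arbitrary Banach spaces. We show that a regularity condition on the support function of $F$, imposed only at infeasible points, makes the feasible set a local retract with a linear error estimate. This yields Karush-Kuhn-Tucker multipliers, with a sharp bound, in terms of approximations at the optimal point alone. The objective need only be continuous with a bounded approximation there. The approximations of the support function must be lower semicontinuous and locally uniform in the dual variable. Metric regularity cannot replace the regularity condition for any ordering cone with empty interior.

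**Mathematics Subject Classification:** Primary 90C29; Secondary 49J53, 49K27.

**Key words:** Approximation, Karush-Kuhn-Tucker multipliers, Regularity condition, Retraction, Support function.

## 1. Introduction

Nonsmooth multiplier rules have developed along two lines. The first uses derivatives that are stable under limits, and it can treat infinite-dimensional equations and inclusions. Dien [10] works with Clarke subdifferentials, El Abdouni and Thibault [12] with approximate subdifferentials, and Mordukhovich [20] with limiting constructions.

The second line uses information at the optimal point only. Halkin [15] and Ioffe [16] treat finitely many equations in this way, and Khanh and Tuan [18] treat inequalities defined by cones with interior points. Bachir and Blot [4] and Bachir and Lyu [5] add a smooth operator equation to Lipschitz data.

We consider the problem
$$(P):\quad f(x)\to M\text{-optimal},\qquad\text{subject to }0\in F(x),$$
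where $X,Y$ are real Banach spaces, $f:X\to\mathbb R^n$, $F:X\rightrightarrows Y$ has nonempty closed convex values, and $M\subset\mathbb R^n$ is a convex cone with $M\ne-M$.

Amahroq and Gadhi [2, Theorem 2] extended Dien's rule for $(P)$ to the approximations of [1, 17], in separable spaces. Their result belongs to the first line, because the approximations in its conclusion must be upper semicontinuous in $x$. Their assumptions in fact force $f$ to be locally Lipschitz, and $F$ too when its approximations are bounded (Proposition 1).

Our main result, Theorem 2, draws a conclusion of the second kind from a regularity condition of the first kind. For continuous $F$ it improves [2] in three ways.

* The approximations in the conclusion are taken at the optimal point only, and they are unrelated to those used to check regularity. In particular, $f$ may be any continuous mapping that is Fréchet differentiable at that point.
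* The spaces are arbitrary, and regularity is tested only at infeasible points.
* The constraint multiplier satisfies a sharp bound.

The theorem of [2] needs a convexity hypothesis that is not printed there (Example 1). Corollary 2 recovers it for convex, bounded, upper semicontinuous approximations. We do not treat unbounded approximations of the objective, for which see [18, 19].

The main step is to construct a retraction onto the feasible set. For sublevel sets of Lipschitz functions this can be done by a pseudo-gradient flow, as in [8]. Continuous right inverses of single-valued mappings were obtained in [3] in finite dimensions, in [7] for targets with a smooth norm, and in [11] for Gâteaux differentiable mappings. Here $F$ is set-valued, only its scalarizations are controlled, and $Y$ may have no smooth norm. We therefore perturb the dual formula for $d(0,F(x))$ by quadratic forms of finite rank that vary with $x$. This localizes a familiar smoothing device [21].

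The multipliers then come from Brouwer's theorem, following ideas of Halkin [15] and Fan [14]. Bressan [6] showed that limiting and pointwise hypotheses cannot always be combined. Example 2 exhibits such a failure for metrically regular constraints.

Section 2 contains the definitions and the retraction theorem. Section 3 proves the multiplier rule and examines its hypotheses. Section 4 applies it to a program with scalar and operator constraints.

## 2. Preliminaries

We write $\mathbb B$ and $\mathbb S$ for closed unit balls and unit spheres, and $\overline{\rm co}$ for the weak\* closed convex hull. Subsets of dual spaces carry the weak\* topology, and $\mathbb R^n$ is Euclidean.

Let $C=\{x:0\in F(x)\}$ and fix $\bar x\in C$. This point is *locally $M$-optimal* if, for $x\in C$ near $\bar x$, the relation $f(x)-f(\bar x)\in M$ implies $f(\bar x)-f(x)\in M$. Put
$$M^*=\{m^*:\langle m^*,m\rangle\le0\ \ \forall m\in M\},\qquad M_1^*=M^*\cap\mathbb S_{\mathbb R^n},$$
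$$C_F(y^*,x)=\sup_{y\in F(x)}\langle y^*,y\rangle,\qquad N=\{y^*\in Y^*:C_F(y^*,\bar x)=0\}.$$
The function $C_F(\cdot,\bar x)$ is nonnegative and lower semicontinuous, so $N$ is closed. We have
$$\psi(x):=d(0,F(x))=\max_{y^*\in\mathbb B_{Y^*}}-C_F(y^*,x).\tag{1}$$
Let $J(x)$ be the set of maximizers in (1). It is compact, and it lies in $\mathbb S_{Y^*}$ when $x\notin C$.

We call $F$ *continuous* on an open set if $F$ is lower semicontinuous there and every $C_F(y^*,\cdot)$ is upper semicontinuous there. Hausdorff continuous mappings have this property.

**DEFINITION 1** [1, 17]. *A nonempty set $A_g(x)\subset L(X,Y)$ is an approximation of $g:X\to Y$ at $x$ if for each $\varepsilon>0$ and all sufficiently small $h$,*
$$g(x+h)-g(x)\in A_g(x)h+\varepsilon\|h\|\mathbb B_Y.\tag{2}$$

For the constraint we need only a one-sided estimate, along finite-dimensional subspaces.

**DEFINITION 2.** *Let $A_F(y^*)$, $y^*\in N$, be nonempty subsets of $X^*$, and put $s(y^*,h)=\inf\{\langle x^*,h\rangle:x^*\in A_F(y^*)\}$. The family $A_F$ is an approximation of $F$ at $\bar x$ if the following hold for every $r>0$.*

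(a) *For each $h\in X$, the function $s(\cdot,h)$ is lower semicontinuous on $N\cap r\mathbb B_{Y^*}$.*

(b) *For each $y^*\in N\cap r\mathbb B_{Y^*}$, each $\varepsilon>0$ and each finite-dimensional subspace $E\subset X$, there are a neighborhood $V$ of $y^*$ and $\eta>0$ such that*
$$C_F(z^*,\bar x+h)\ge C_F(z^*,\bar x)+s(y^*,h)-\varepsilon\|h\|$$
*whenever $z^*\in V\cap r\mathbb B_{Y^*}$, $h\in E\cap\eta\mathbb B_X$ and $s(y^*,h)>-\infty$.*

**DEFINITION 3.** *Let $\kappa>0$. A pair $(y^*,x)\in\mathbb S_{Y^*}\times X$ is $\kappa$-regular if there are $\xi\in\kappa\mathbb B_X$, a neighborhood $V$ of $y^*$ and $\eta>0$ such that*
$$C_F(z^*,u+t\xi)\ge C_F(z^*,u)+t\qquad(z^*\in V\cap\mathbb S_{Y^*},\ \|u-x\|\le\eta,\ 0\le t\le\eta).\tag{3}$$
*Problem $(P)$ is outer regular at $\bar x$ with constant $\kappa$ if $(y^*,x)$ is $\kappa$-regular for all $x\notin C$ near $\bar x$ and all $y^*\in J(x)$.*

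We shall use three elementary lemmas.

**LEMMA 1.** *Let a real function $\phi$ have an approximation $A(u)$ at each $u\in[x,x+h]$. If $\langle x^*,h\rangle\ge\lambda$ for all such $u$ and all $x^*\in A(u)$, then $\phi(x+h)\ge\phi(x)+\lambda$.*

*Proof.* Let $\varepsilon>0$ and $\chi(t)=\phi(x+th)-(\lambda-\varepsilon)t$. By (2), for each $t\in[0,1]$ we have $\chi(t')\le\chi(t)\le\chi(t'')$ whenever $t'\le t\le t''$ are close to $t$. Hence the supremum of $\{t\in[0,1]:\chi(t)\ge\chi(0)\}$ belongs to this set and equals $1$. Now let $\varepsilon\to0$. □

**LEMMA 2.** *Let $F$ be continuous on an open set $U$, and let $q:\mathbb B_{Y^*}\times U\to\mathbb R$ be continuous. Put $\phi=-C_F-q$ and $\Phi(x)=\max_{z^*\in\mathbb B_{Y^*}}\phi(z^*,x)$. Then $\Phi$ is continuous on $U$. If a relatively open set $W\subset\mathbb B_{Y^*}$ contains all maximizers of $\phi(\cdot,x)$, then there is $\eta>0$ such that, for $u$ near $x$,*
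$$\phi(z^*,u)\ge\Phi(u)-\eta\ \Longrightarrow\ z^*\in W.$$

*Proof.* For $y\in F(x)$ and $z^*\in\mathbb B_{Y^*}$ we have $C_F(z^*,u)\ge\langle z^*,y\rangle-d(y,F(u))$, and $d(y,F(u))\to0$ as $u\to x$. Hence $\phi$ is jointly upper semicontinuous. Its maximum over any compact set of functionals is therefore upper semicontinuous in $u$.

The function $\Phi$ is also lower semicontinuous, being a supremum of such functions. Finally, $u\mapsto\max_{z^*\notin W}\phi(z^*,u)-\Phi(u)$ is upper semicontinuous and negative at $x$. □

**LEMMA 3.** *Let $F=K-g$, where $K\subset Y$ is closed and convex and $g:X\to Y$. Let $\mathcal A\subset L(X,Y)$ be nonempty, with $\mathcal Ah$ relatively compact for every $h$. Suppose that $\mathcal A$ satisfies (2) at $\bar x$ when $h$ is restricted to any finite-dimensional subspace. Then $A_F(y^*)=-y^*\circ\mathcal A$ is an approximation of $F$ at $\bar x$.*

*Proof.* If $\dim E<\infty$, the set $\mathcal A(E\cap\mathbb B_X)$ is relatively compact. So $|s(z^*,h)-s(y^*,h)|\le\varepsilon\|h\|$ for all $h\in E$ and all $z^*\in r\mathbb B_{Y^*}$ near $y^*$. This gives (a). Together with (2) and the identity
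$$C_F(z^*,\bar x+h)=C_F(z^*,\bar x)-\langle z^*,g(\bar x+h)-g(\bar x)\rangle,$$
it gives (b). □

We now compare Definitions 2 and 3 with the setting of [2]. Consider the following conditions on an open neighborhood $U$ of $\bar x$.

**(S1)** The cone $Y_F^*=\{y^*:C_F(y^*,x)<\infty\}$ is independent of $x\in U$. For $y^*\in Y_F^*$ and $x\in U$, the set $A(y^*,x)$ is a closed convex approximation of $C_F(y^*,\cdot)$ at $x$.

**(S2)** For each $(y^*,x)\in Y_F^*\times U$, each $r>0$ and each neighborhood $W$ of $0$ in $X^*$, one has $A(z^*,u)\subset A(y^*,x)+W$ for all $(z^*,u)$ near $(y^*,x)$ with $z^*\in Y_F^*\cap r\mathbb B_{Y^*}$.

**(S3)** There are $\delta,\gamma>0$ such that $C_F(y^*,x)+\delta\|x^*\|\ge\gamma\|y^*\|$ for all $y^*\in Y_F^*$, $x\in U$ and $x^*\in A(y^*,x)$.

Condition (S3) follows from the regularity condition of [2, Definition 3]. Condition (S2) is the upper semicontinuity assumption (i) of [2], which is phrased there as sequential closedness of the graph. That property implies (S2) when $X,Y$ are separable and $A$ is bounded on bounded sets, because dual balls are then compact and metrizable.

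**PROPOSITION 1.** *Assume* (S1) *and* (S2).

(a) *The family $A(\cdot,\bar x)$ is an approximation of $F$ at $\bar x$.*

(b) *If* (S3) *holds and $\kappa>\delta/\gamma$, then every $(y^*,x)\in\mathbb S_{Y^*}\times U$ with $C_F(y^*,x)<\gamma-\delta/\kappa$ is $\kappa$-regular. In particular, $(P)$ is outer regular at $\bar x$ with constant $\kappa$.*

(c) *Suppose that $A(0,\bar x)$ is bounded and that $\lambda A(y^*,x)\subset A(\lambda y^*,x)$ for $\lambda>0$, as in assumption* (iii) *of* [2]. *Then $F$ is Lipschitz near $\bar x$.*

*Moreover, if $f$ has uniformly bounded approximations near $\bar x$, as assumptions* (ii) *and* (iv) *of* [2] *imply, then $f$ is Lipschitz near $\bar x$.*

*Proof.* (a) Use (S2) with $W=\{x^*:|\langle x^*,h\rangle|\le\varepsilon\|h\|\ \forall h\in E\}$. For $(z^*,u)$ near $(y^*,\bar x)$ with $z^*\in Y_F^*\cap r\mathbb B_{Y^*}$, we get
$$\langle x^*,h\rangle\ge s(y^*,h)-\varepsilon\|h\|\qquad(x^*\in A(z^*,u),\ h\in E).$$
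Taking $u=\bar x$ gives Definition 2(a), and Lemma 1 gives Definition 2(b). For $z^*\notin Y_F^*$, the inequality in Definition 2(b) is trivial, as is (3).

(b) By (S3), $A(y^*,x)$ misses the compact ball $\kappa^{-1}\mathbb B_{X^*}$. Strict separation gives $\xi\in X$ with $\|\xi\|=\kappa$ and $\inf\langle A(y^*,x),\xi\rangle>1$. Then (S2) and Lemma 1 give (3).

(c) Suppose that $x_k\to\bar x$, $\|y_k^*\|\le1$, $x_k^*\in A(y_k^*,x_k)$ and $\|x_k^*\|\to\infty$. Put $\lambda_k=\|x_k^*\|^{-1/2}$. Since $\lambda_kx_k^*\in A(\lambda_ky_k^*,x_k)$, condition (S2) at $(0,\bar x)$ shows that $(\lambda_kx_k^*)$ is pointwise bounded. Its norms tend to infinity, which contradicts the uniform boundedness principle.

By Lemma 1, the functions $C_F(y^*,\cdot)$ with $y^*\in Y_F^*\cap\mathbb B_{Y^*}$ are therefore equi-Lipschitz near $\bar x$. This means that $F$ is Lipschitz for the Hausdorff distance.

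For the last assertion, apply Lemma 1 to the components of $f$. □

**THEOREM 1.** *Let $F$ be continuous near $\bar x$, and let $(P)$ be outer regular at $\bar x$ with constant $\kappa$. For every $\kappa'>\kappa$ there are a neighborhood $U'$ of $\bar x$ and a continuous mapping $R:U'\to C$ such that*
$$\|R(x)-x\|\le\kappa'\,d(0,F(x))\qquad(x\in U').\tag{4}$$
*If the vectors $\xi$ in (3) can be chosen in a closed subspace $X_0$, then $R$ can be chosen with $R(x)-x\in X_0$.*

*Proof.* Let $U$ be an open ball, centered at $\bar x$ and of radius $\varrho$, on which the hypotheses hold. By Lemma 2, $\psi$ is continuous on $U$, so $\Omega=U\setminus C$ is open. Choose $\theta\in(0,1)$ and $\varepsilon>0$ with
$$c:=\theta-\varepsilon\kappa\ge\kappa/\kappa'.$$

*Step 1. Local data.* Fix $x\in\Omega$ and $y^*\in J(x)$, and take $V$ as in (3). The norm is lower semicontinuous and $\|y^*\|=1$, so its restriction to $\mathbb B_{Y^*}$ is continuous at $y^*$. Hence
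$$\{z^*\in\mathbb B_{Y^*}:\|z^*\|>\theta,\ z^*/\|z^*\|\in V\}$$
contains a set of the form
$$\{z^*\in\mathbb B_{Y^*}:|\langle z^*-y^*,e\rangle|<1\ \ \forall e\in E\},\qquad E\subset Y\text{ finite}.$$
Cover $J(x)$ by finitely many such sets $W_{x,j}$. Let $\xi_{x,j}$ be the corresponding vectors, and let $E_x$ be the union of the corresponding finite sets.

By (3), positive homogeneity and Lemma 2, there are $\eta_x>0$ and an open neighborhood $O_x\subset\Omega$ of $x$ such that, for $u\in O_x$,
$$C_F(z^*,u+t\xi_{x,j})\ge C_F(z^*,u)+\theta t\qquad(z^*\in W_{x,j},\ 0\le t\le\eta_x),\tag{5}$$
$$z^*\in\mathbb B_{Y^*},\ \ -C_F(z^*,u)\ge\psi(u)-\eta_x\ \Longrightarrow\ z^*\in\textstyle\bigcup_jW_{x,j}.\tag{6}$$
Put $Q_x(z^*)=c_x\sum_{e\in E_x}\langle z^*,e\rangle^2$, with $c_x>0$ so small that $Q_x\le1$ on $\mathbb B_{Y^*}$.

*Step 2. A perturbed distance function.* By Stone's theorem [13, Theorem 4.4.1], every open cover of a metric space has a $\sigma$-discrete open refinement. So $\Omega$ has an open cover $(G_i)$, indexed by a disjoint union $\bigcup_{k\ge1}I_k$, such that $G_i\subset O_{x_i}$ for some $x_i$ and the sets $G_i$, $i\in I_k$, are pairwise disjoint for each $k$. Define
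$$\rho_i(u)=\min\{\eta_{x_i},\ \varepsilon\,d(u,X\setminus G_i)\},\qquad q(z^*,u)=\sum_{k\ge1}2^{-k}\sum_{i\in I_k}\rho_i(u)\,Q_{x_i}(z^*).$$

Each inner sum has at most one nonzero term, so it equals the supremum of its terms. For $z^*\in\mathbb B_{Y^*}$ it is therefore $\varepsilon$-Lipschitz in $u$ and at most $\varepsilon\|u-\bar x\|$. Consequently $q$ is $\varepsilon$-Lipschitz in $u$. For fixed $u$ the series converges uniformly on $\mathbb B_{Y^*}$, so $q(\cdot,u)$ is convex and continuous. Hence $q$ is jointly continuous.

Put
$$\Phi(u)=\max_{z^*\in\mathbb B_{Y^*}}\big[-C_F(z^*,u)-q(z^*,u)\big],$$
and let $J_q(u)$ be the set of maximizers. Then $0\le\Phi\le\psi$, and $\Phi$ is continuous by Lemma 2.

*Step 3. Descent directions.* Fix $u\in\Omega$ and let $a=\sum_k2^{-k}\sum_{i\in I_k}\rho_i(u)>0$. Since $\sum_k2^{-k}=1$, some index $i$ satisfies $\rho_i(u)\ge a$. Write $x=x_i$. Then $u\in O_x$ and $q(\cdot,u)\le a\le\eta_x$ on $\mathbb B_{Y^*}$. Every $z^*\in J_q(u)$ thus satisfies
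$$-C_F(z^*,u)\ge\Phi(u)\ge\psi(u)-\eta_x,$$
and so lies in $\bigcup_jW_{x,j}$ by (6).

Any two elements of $J_q(u)$ agree on $E_x$. Otherwise their midpoint would give a strictly larger value, because $Q_x$ occurs in $q(\cdot,u)$ with a positive coefficient and all other terms of the maximized function are concave. Now, for $z^*\in\mathbb B_{Y^*}$, membership in $W_{x,j}$ depends only on the values of $z^*$ on $E_x$. Hence $J_q(u)\subset W_{x,j}$ for a *single* index $j$.

By Lemma 2, there is an open ball $D\subset O_x$ about $u$ such that $J_q(u')\subset W_{x,j}$ for all $u'\in D$. Put $\xi=\xi_{x,j}$. Let $u',u'+t\xi\in D$ with $0\le t\le\eta_x$, and take $z^*\in J_q(u'+t\xi)$. By (5),
$$\Phi(u'+t\xi)\le-C_F(z^*,u')-\theta t-q(z^*,u')+\varepsilon\kappa t\le\Phi(u')-ct.\tag{7}$$

*Step 4. The flow.* Take a locally finite, locally Lipschitz partition of unity $(\beta_l)$ on $\Omega$ such that each support lies in a ball $D_l$ from Step 3, with direction $\xi_l$. The field $\sum_l\beta_l\xi_l$ is locally Lipschitz and has norm at most $\kappa$. Let $\sigma(t,x)$, $0\le t<\tau(x)$, be its maximal forward trajectory in $\Omega$ starting at $x$.

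Let $u=\sigma(t,x)$. For small $t'>0$,
$$\sigma(t+t',x)=u+\sum_lt_l\xi_l,\qquad t_l=\int_t^{t+t'}\beta_l(\sigma(\zeta,x))\,d\zeta,\qquad\sum_lt_l=t'.$$
Only the finitely many $l$ with $u\in\operatorname{supp}\beta_l$ occur, and all partial sums stay in the corresponding balls $D_l$. Applying (7) once for each $l$ gives $\Phi(\sigma(t+t',x))\le\Phi(u)-ct'$. Since $\Phi$ is continuous, $t\mapsto\Phi(\sigma(t,x))+ct$ is nonincreasing. As $0\le\Phi\le\psi$, it follows that
$$\kappa\,(\tau(x)-t)\le\kappa'\,\psi(\sigma(t,x)).$$

Let $U'=\{x\in U:\|x-\bar x\|+\kappa'\psi(x)<\varrho\}$. For $x\in U'\cap\Omega$, the limit $R(x)=\lim_{t\uparrow\tau(x)}\sigma(t,x)$ exists and
$$\|R(x)-\sigma(t,x)\|\le\kappa'\,\psi(\sigma(t,x)).\tag{8}$$
Taking $t=0$ gives (4) and $R(x)\in U$. By maximality of the trajectory, $R(x)\notin\Omega$, so $R(x)\in C$. For $x\in U'\cap C$ put $R(x)=x$.

Continuity of $R$ at points of $C$ follows from (4). Let $x\in U'\cap\Omega$ and $\varepsilon'>0$, and choose $t<\tau(x)$ with $\psi(\sigma(t,x))<\varepsilon'$. For $x'$ near $x$ we have $t<\tau(x')$, $\psi(\sigma(t,x'))<\varepsilon'$ and $\|\sigma(t,x')-\sigma(t,x)\|<\varepsilon'$. By (8), $\|R(x')-R(x)\|\le(2\kappa'+1)\varepsilon'$. So $R$ is continuous.

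If all $\xi_l$ lie in $X_0$, the field takes its values in $X_0$, which proves the last assertion. □

We obtain a theorem of Bartle-Graves type for set-valued mappings.

**COROLLARY 1.** *Let $F$ be continuous near $\bar x$ and satisfy* (S1)–(S3), *and let $\kappa'>\delta/\gamma$. Then there is a continuous mapping $R$, defined near $(\bar x,0)\in X\times Y$, such that*
$$y\in F(R(x,y)),\qquad\|R(x,y)-x\|\le\kappa'\,d(y,F(x)).$$

*Proof.* Fix $\kappa\in(\delta/\gamma,\kappa')$ and put $\tilde F(x,y)=F(x)-y$. If $y\notin F(x)$ and $y^*$ attains the maximum in (1) for $\tilde F$, then $C_F(y^*,x)<\|y\|$. By Proposition 1(b), $\tilde F$ is outer regular at $(\bar x,0)$ with constant $\kappa$ and directions in $X\times\{0\}$. Apply Theorem 1. □

## 3. Optimality Conditions

We can now prove the main result.

**THEOREM 2.** *Let $\bar x$ be locally $M$-optimal for $(P)$, and let $f$ and $F$ be continuous near $\bar x$. Let $A_f(\bar x)$ be an approximation of $f$ at $\bar x$ with $\alpha:=\sup\{\|T\|:T\in A_f(\bar x)\}<\infty$, and let $A_F$ be an approximation of $F$ at $\bar x$. If $(P)$ is outer regular at $\bar x$ with constant $\kappa$, then there exist $m^*\in M_1^*$ and $y^*\in Y^*$ such that*
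$$\begin{cases}0\in\overline{\rm co}\,\big(m^*\circ A_f(\bar x)\big)-\overline{\rm co}\,A_F(y^*),\\[2pt] C_F(y^*,\bar x)=0,\qquad\|y^*\|\le\kappa\alpha.\end{cases}\tag{9}$$

*Proof.* Put $p(m^*,h)=\sup\{\langle m^*,Th\rangle:T\in A_f(\bar x)\}$. The first hull in (9) is compact, so the difference of the two hulls is closed and convex. The inclusion in (9) is therefore equivalent to
$$p(m^*,h)-s(y^*,h)\ge0\qquad\text{for all }h\in X.\tag{10}$$
By Definition 2(a), the pairs in $\Sigma=M_1^*\times(N\cap r\mathbb B_{Y^*})$ satisfying (10) form a compact set. These sets decrease as $r$ decreases, so it suffices to show that they are nonempty for all $r>\kappa\alpha$.

Suppose that for some $r>\kappa\alpha$ no pair in $\Sigma$ satisfies (10). Put $K_1=M_1^*\times r\mathbb B_{Y^*}$ and
$$L(m^*,z^*;h)=p(m^*,h)-C_F(z^*,\bar x+h).$$

*Step 1. There is a continuous mapping $h:K_1\to X$ such that, for all small $t>0$,*
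$$L(w;th(w))\le-t\qquad\text{for all }w\in K_1.\tag{11}$$

By homogeneity, Definition 2(a) and compactness, there are vectors $h_1,\dots,h_l$ and open sets $G_1,\dots,G_l\subset K_1$ covering $\Sigma$ such that
$$p(m^*,h_i)-s(y^*,h_i)<-3\qquad\text{for }(m^*,y^*)\in G_i\cap\Sigma.$$
Add $G_0=K_1\setminus\Sigma$ and $h_0=0$. Take a partition of unity $(\beta_i)$ on $K_1$ with $\operatorname{supp}\beta_i\subset G_i$. Put $k=\sum_i\beta_ih_i$ and $\ell=\max_i\|h_i\|$.

Fix $w_0=(m_0^*,y_0^*)\in\Sigma$, and let $D$ be the convex hull of those $h_i$ for which $w_0\in\operatorname{supp}\beta_i$. The index $0$ does not occur. By convexity, $p(m_0^*,\cdot)-s(y_0^*,\cdot)<-3$ on $D$. For $w=(m^*,z^*)$ near $w_0$ we have $k(w)\in D$, and $p(m^*,\cdot)\le p(m_0^*,\cdot)+1$ on $D$. Definition 2(b), with $\varepsilon=1/\ell$ and $E=\operatorname{span}D$, now gives
$$L(w;tk(w))\le-C_F(z^*,\bar x)-t\tag{12}$$
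for all $w$ near $w_0$ and all $t$ in a fixed interval starting at $0$. By compactness, (12) holds for all $w$ in an open set $G\supset\Sigma$ and all $t\in[0,t_0]$, with $t_0>0$.

Take a continuous $\chi:K_1\to[0,1]$ that vanishes outside $G$ and equals $1$ on an open set $G'\supset\Sigma$. Put $h=\chi k$. Then
$$L(w;th(w))\le-C_F(z^*,\bar x)-t\chi(w)\qquad(w\in K_1,\ 0\le t\le t_0).$$
The term $C_F(z^*,\bar x)$ is nonnegative. On the compact set $K_1\setminus G'$ it is positive and lower semicontinuous, hence bounded away from $0$. This proves (11).

*Step 2. Use of optimality.* Choose a unit vector $e$ in the relative interior of $M$. Since $M\ne-M$, we have $-e\notin\operatorname{cl}M$. For $\lambda>0$, the set $\lambda e+\operatorname{cl}M$ therefore lies in $M$ and misses $-M$. By optimality,
$$f(x)-f(\bar x)-\lambda e\notin\operatorname{cl}M\qquad(\lambda>0,\ x\in C\text{ near }\bar x).\tag{13}$$

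Choose $\kappa'>\kappa$ and $\varepsilon>0$ with $(\alpha+\varepsilon)\kappa'\le r$ and $\varepsilon\ell\le1/2$. Let $R$ be given by Theorem 1. Extend $h$ continuously to the compact convex set $K_2=(M^*\cap\mathbb B_{\mathbb R^n})\times r\mathbb B_{Y^*}$ by
$$h(m^*,z^*)=\|m^*\|\,h(m^*/\|m^*\|,z^*),\qquad h(0,z^*)=0.$$

Put $x_w=\bar x+th(w)$. Since $\|h\|\le\ell$, both $x_w$ and $R(x_w)$ tend to $\bar x$ uniformly in $w\in K_2$ as $t\to0$. Fix $t>0$ so small that (11) holds and that the continuity assumptions, (13), and (2) with this $\varepsilon$ apply at these points. The mapping
$$v(w)=f(R(x_w))-f(\bar x)-\tfrac t2e$$
is then continuous on $K_2$ and avoids $\operatorname{cl}M$.

Let $\pi$ be the metric projection onto $M^*$. By Moreau's decomposition, $\pi(v(w))\neq0$. Thus $\mu(w)=\pi(v(w))/\|\pi(v(w))\|$ defines a continuous mapping $\mu:K_2\to M_1^*$ with $\langle\mu(w),v(w)\rangle>0$. The set
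$$Z=\{w=(m^*,z^*)\in K_2:m^*=\mu(w)\}$$
is a compact subset of $K_1$. For $w\in Z$, relations (2) and (4) give
$$\begin{aligned}0<\langle m^*,v(w)\rangle&\le p(m^*,R(x_w)-\bar x)+\varepsilon\|R(x_w)-\bar x\|+\tfrac t2\\&\le p(m^*,th(w))+(\alpha+\varepsilon)\kappa'\psi(x_w)+\varepsilon\ell t+\tfrac t2\\&\le p(m^*,th(w))+r\psi(x_w)+t.\end{aligned}$$
By (1), $Z$ is therefore covered by the sets
$$O(y^*)=\{w=(m^*,z^*)\in K_2:L(m^*,y^*;th(w))>-t\},\qquad y^*\in r\mathbb B_{Y^*}.$$
These sets are open because $C_F(y^*,\cdot)$ is upper semicontinuous.

*Step 3. A fixed point.* Choose $y_1^*,\dots,y_d^*$ such that the sets $O(y_j^*)$ cover $Z$. Let $\lambda_0,\dots,\lambda_d$ be a partition of unity on $K_2$ subordinate to $K_2\setminus Z,\ O(y_1^*),\dots,O(y_d^*)$. The mapping
$$w\mapsto\Big(\mu(w),\ \sum_{j=1}^d\lambda_j(w)y_j^*\Big)$$
sends the finite-dimensional compact convex set $(M^*\cap\mathbb B_{\mathbb R^n})\times\operatorname{co}\{0,y_1^*,\dots,y_d^*\}$ continuously into itself. By Brouwer's theorem it has a fixed point $w=(m^*,z^*)$.

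Then $w\in Z$, so $\lambda_0(w)=0$. Hence $z^*$ is a convex combination of functionals $y_j^*$ with $w\in O(y_j^*)$. Since $L$ is concave in its second argument, $L(w;th(w))>-t$. This contradicts (11). □

**REMARK 1.** Outer regularity and the lower semicontinuity of $F$ were used only through Theorem 1. They may be replaced by the existence, for every $\kappa'>\kappa$, of a continuous mapping into $C$ satisfying (4). The bound in (9) is attained for $X=Y=\mathbb R$, $M=\mathbb R_+$, $f(x)=\alpha x$ and $F(x)=\{x/\kappa\}$, with the derivatives as approximations.

Theorem 2 specializes to the setting of [2] as follows.

**COROLLARY 2.** *Assume* (S1)–(S3) *and the hypotheses of Proposition 1(c). Let $\bar x$ be locally $M$-optimal, and let $f$ be continuous near $\bar x$ with an approximation $A_f(\bar x)$ bounded by $\alpha$. Then (9) holds with $\kappa=\delta/\gamma$ for every approximation $A_F$ of $F$ at $\bar x$, in particular for $A_F=A(\cdot,\bar x)$.*

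*Proof.* By Proposition 1, Theorem 2 applies with every $\kappa>\delta/\gamma$. The resulting sets of multipliers are compact and nested. □

If $A_f(\bar x)$ is convex and weak\* closed and $A_F=A(\cdot,\bar x)$, both hulls in (9) are redundant. This is the conclusion of [2, Theorem 2], obtained without separability and without assumptions (iv) and (v) of that paper. Convexity cannot be omitted from that theorem.

**EXAMPLE 1.** Let $M=(-\infty,0]$, $Y=\mathbb R$ and $\bar x=0$.

(a) Take $X=\mathbb R$, $f(x)=|x|$, $A_f\equiv\{-1,1\}$, $F\equiv[-1,1]$ and $A\equiv\{0\}$. The printed hypotheses of [2] hold, but its conclusion reads $0\in\{-1,1\}$.

(b) Take $X=\mathbb R^2$, $f(x)=x_1$ and $F(x)=[x_1^2,\infty)$. Let $\Gamma$ be the closed right half of the unit circle. Every vector is orthogonal to some element of $\Gamma$, so $A(y^*,x)=y^*((2x_1,0)+\Gamma)$, $y^*\le0$, is an approximation of $C_F(y^*,\cdot)$. Conditions (S2) and (S3) hold near $0$. Yet every element of $(1,0)-\overline{\rm co}\,A(y^*,0)$ has first coordinate at least $1$. So it is not enough to take convex hulls in the conclusion only.

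The next example shows that Theorem 2 does not follow from metric regularity.

**EXAMPLE 2.** Let $M$ have empty interior, and let $\nu$ be a unit vector orthogonal to $M$. Take $X=\mathbb R^n\times c_0$ with the maximum norm, $Y=c_0$ and $f(a,u)=a$. Put $\rho(a)=\|a\|^2-\langle\nu,a\rangle^2$ and define $g:X\to c_0$ by
$$g_1(a,u)=u_1+\rho(a),\qquad g_{j+1}(a,u)=u_{j+1}+\min\big\{\rho(a),\ (|u_j|-|\langle\nu,a\rangle|)_+\big\}.$$
Let $F=g+c_0^+$, where $c_0^+$ is the nonnegative cone. The mapping $g$ is locally Lipschitz, and $\|g(a,u)-u\|\le\|a\|^2$. By Lemma 3, $A_F(y^*)=\{(0,y^*)\}$ is an approximation of $F$ at $0$.

The mapping $F$ is globally metrically regular. Indeed, given $x=(a,u)$ and $y$, put $b=(g(x)-y)_+$, so that $\|b\|=d(y,F(x))$. Let $x'=(a\pm\|b\|\nu,\ u-b)$, with the sign that increases $|\langle\nu,a\rangle|$ by $\|b\|$. This leaves $\rho$ unchanged and increases none of the minima. Hence $g(x')\le g(x)-b\le y$, and
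$$d(x,F^{-1}(y))\le d(y,F(x)).$$

If $(a,u)$ were feasible with $a\in M\setminus\{0\}$, induction would give $u_j\le-\rho(a)<0$ for all $j$, which is impossible in $c_0$. So $0$ is $M$-optimal. But with $A_f(0)=\{f\}$, the inclusion in (9) reads $(m^*,-y^*)=0$, which is false.

Two other hypotheses of Theorem 2 cannot be dropped either.

**EXAMPLE 3.** Let $Y=\ell_2$, and let $\omega:[0,\infty)\to\mathbb S_{\ell_2}$ be continuous and tend weakly to $0$ at infinity. For instance, join consecutive basis vectors by quarter circles. Every constraint $F(a,u)=\{u-g(a)\}$ with $u\in\ell_2$ is outer regular, with $\xi=(0,2y^*)$. We take $\bar x=0$ and $A_F(y^*)=\{(0,y^*)\}$.

(a) *Lower semicontinuity of $F$.* For $a\in\mathbb R^2$, let $g(a)=\|a\|^2\omega(1/a_2)$ if $a_2>0$, and $g(a)=0$ otherwise. All support functions are continuous, and Lemma 3 applies. Let $M=\mathbb R_+\times\{0\}$ and
$$f(a,u)=(a_1,\ a_2+2\|u\|^2-\|a\|^4).$$
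The second component vanishes on $C$ only at $0$, so $0$ is $M$-optimal. Yet (9) fails for $A_f(0)=\{f'(0)\}$.

(b) *Uniformity in $z^*$.* For $a\in\mathbb R$, let $g(a)=|a|\,\omega(1/|a|)$ and $g(0)=0$. Then $F$ is continuous, and each $C_F(y^*,\cdot)$ has Fréchet derivative $(0,y^*)$ at $0$. So Definition 2 holds if (b) is required only for $z^*=y^*$. The function $f(a,u)=a+\|u\|$ attains its minimum over $C$ at $0$. Yet (9) fails for $M=(-\infty,0]$ and $A_f(0)=\{1\}\times\mathbb B_{\ell_2}$.

## 4. Application

Consider the program
$$(P^*)\qquad\min f_0(x)\quad\text{subject to}\quad\begin{cases}f_i(x)\le0,&1\le i\le m,\\ f_i(x)=0,&m<i\le k,\\ g(x)\in K,\end{cases}$$
where $g:X\to Y$ and $K\subset Y$ is closed and convex, possibly with empty interior. Put $F=K-g$. Inequality (3) then holds as soon as
$$\langle z^*,g(u+t\xi)-g(u)\rangle\le-t.\tag{14}$$

**PROPOSITION 2.** *In each of the following cases, the constraint $0\in K-g(x)$ is outer regular at $\bar x$ for some equivalent norm on $Y$.*

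(a) *The mapping $g$ is strictly differentiable at $\bar x$, and $0\in\operatorname{int}\big(g(\bar x)+g'(\bar x)X-K\big)$.*

(b) *The space $Y$ is reflexive or $Y^*$ is separable, $g$ is Lipschitz near $\bar x$, and there is $\gamma>0$ such that Clarke's subdifferential satisfies*
$$d\big(0,\partial(y^*\circ g)(x)\big)\ge\gamma\|y^*\|$$
*whenever $x$ is near $\bar x$ and $\sup_{y\in K}\langle y^*,y\rangle<\langle y^*,g(x)\rangle$.*

*Proof.* (a) The open mapping theorem of [22] gives $\gamma>0$ with $2\gamma\mathbb B_Y\subset g(\bar x)+g'(\bar x)\mathbb B_X-K$. Hence $C_F(y^*,\bar x)+\|y^*\circ g'(\bar x)\|\ge2\gamma$ on $\mathbb S_{Y^*}$.

Work in an open neighborhood of $\bar x$ on which $\|g-g(\bar x)\|<\gamma$ and $g-g'(\bar x)$ is $\gamma/2$-Lipschitz. For infeasible $x$ and $y^*\in J(x)$ we have $C_F(y^*,\bar x)<\gamma$, so $\|y^*\circ g'(\bar x)\|>\gamma$. Choose $\xi$ with $\|\xi\|\le2/\gamma$ and $\langle y^*,g'(\bar x)\xi\rangle<-2$. The last inequality persists for $z^*$ near $y^*$, and (14) follows.

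(b) Such a space has an equivalent norm whose dual norm is locally uniformly rotund [9, Chapters II and VII]. For this norm, the weak\* and norm topologies agree on $\mathbb S_{Y^*}$. Renorming affects the hypothesis only through the value of $\gamma$.

Let $x$ be infeasible and near $\bar x$, and let $y^*\in J(x)$. Separation gives $\xi$ with $\|\xi\|\le3/\gamma$ along which the Clarke derivative of $y^*\circ g$ at $x$ is less than $-2$. So $\langle y^*,g(u+t\xi)-g(u)\rangle\le-2t$ for $u$ near $x$ and small $t\ge0$. Since $g$ is Lipschitz, (14) holds for $z^*$ close to $y^*$ in norm. □

**THEOREM 3.** *Let $\bar x$ be a local solution of $(P^*)$, and let $f_0,\dots,f_k$ and $g$ be continuous near $\bar x$. Let $A_{f_i}(\bar x)$ be bounded approximations of the $f_i$ at $\bar x$, and let $\mathcal A$ be as in Lemma 3. Suppose that the constraint $0\in K-g(x)$ is outer regular at $\bar x$ for some equivalent norm on $Y$. Then there exist $(\lambda_0,\dots,\lambda_k)\ne0$ with $\lambda_0,\dots,\lambda_m\ge0$, and $y^*\in Y^*$, such that*
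$$\begin{cases}0\in\sum_{i=0}^k\lambda_i\,\overline{\rm co}\,A_{f_i}(\bar x)+\overline{\rm co}\,(y^*\circ\mathcal A),\\[2pt] \lambda_if_i(\bar x)=0,\qquad1\le i\le m,\\[2pt] \langle y^*,y-g(\bar x)\rangle\le0,\qquad y\in K.\end{cases}$$

*Proof.* By continuity, we may discard the inactive inequalities and give them zero multipliers. Put $f=(f_0,\dots,f_k)$ and
$$M=\{0\}\cup\{v:v_0<0,\ v_i\le0\ (1\le i\le m),\ v_i=0\ (i>m)\}.$$
Then $\bar x$ is locally $M$-optimal for $(P)$ with $F=K-g$, and $M^*=\{\lambda:\lambda_0,\dots,\lambda_m\ge0\}$. The product of the sets $A_{f_i}(\bar x)$ is a bounded approximation of $f$. Apply Lemma 3 and Theorem 2, noting that $\sum_i\lambda_i\,\overline{\rm co}\,A_{f_i}(\bar x)$ is compact and convex. □

**REMARK 2.** For $Y=\{0\}$ and functions differentiable at $\bar x$, Theorem 3 is Halkin's rule [15]. For $k=0$ in case (a) of Proposition 2, it gives the rule of Zowe and Kurcyusz [23] for continuous objectives. In case (b), the operator $g$ may be nonsmooth around $\bar x$. If it is Gâteaux differentiable at this one point, one may take $\mathcal A=\{g'(\bar x)\}$, since for Lipschitz mappings Gâteaux and Fréchet differentiability agree on finite-dimensional subspaces.

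## References

1. Allali, K. and Amahroq, T., Second order approximations and primal and dual necessary optimality conditions. Optimization 40 (1997), 229–246.
2. Amahroq, T. and Gadhi, N., On the regularity condition for vector programming problems. J. Global Optim. 21 (2001), 435–443.
3. Arutyunov, A. V., Izmailov, A. F. and Zhukovskiy, S. E., Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl. 185 (2020), 679–699.
4. Bachir, M. and Blot, J., Lagrange multipliers in locally convex spaces. arXiv:2305.06736.
5. Bachir, M. and Lyu, R., Multiplier rules for Dini-derivatives in a topological vector space. arXiv:2305.06765.
6. Bressan, A., On the intersection of a Clarke cone with a Boltyanskii cone. SIAM J. Control Optim. 45 (2007), 2054–2064.
7. Cibulka, R. and Fabian, M., Continuous selections for inverse mappings in Banach spaces.
8. Ćwiszewski, A. and Kryszewski, W., Equilibria of set-valued maps: a variational approach. Nonlinear Anal. 48 (2002), 707–746.
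9. Deville, R., Godefroy, G. and Zizler, V., Smoothness and Renormings in Banach Spaces. Longman, Harlow, 1993.
10. Dien, P. H., On the regularity condition for the extremal problem under locally Lipschitz inclusion constraints. Appl. Math. Optim. 13 (1985), 151–161.
11. Ekeland, I. and Séré, É., A local surjection theorem with continuous inverse in Banach spaces. arXiv:2309.16906.
12. El Abdouni, B. and Thibault, L., Lagrange multipliers for Pareto nonsmooth programming problems in Banach spaces. Optimization 26 (1992), 277–285.
13. Engelking, R., General Topology. Heldermann, Berlin, 1989.
14. Fan, K., A minimax inequality and applications. In: Inequalities III, Academic Press, New York, 1972, 103–113.
15. Halkin, H., Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control 12 (1974), 229–236.
16. Ioffe, A. D., A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Math. Programming 58 (1993), 137–145.
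17. Jourani, A. and Thibault, L., Approximations and metric regularity in mathematical programming in Banach space. Math. Oper. Res. 18 (1993), 390–401.
18. Khanh, P. Q. and Tuan, N. D., First and second-order optimality conditions using approximations for nonsmooth vector optimization in Banach spaces. J. Optim. Theory Appl. 130 (2006), 289–308.
19. Luc, D. T., A multiplier rule for multiobjective programming problems with continuous data. SIAM J. Optim. 13 (2002), 168–178.
20. Mordukhovich, B. S., Variational Analysis and Generalized Differentiation I, II. Springer, Berlin, 2006.
21. Nesterov, Yu., Smooth minimization of non-smooth functions. Math. Programming 103 (2005), 127–152.
22. Robinson, S. M., Regularity and stability for convex multivalued functions. Math. Oper. Res. 1 (1976), 130–143.
23. Zowe, J. and Kurcyusz, S., Regularity and stability for the mathematical programming problem in Banach spaces. Appl. Math. Optim. 5 (1979), 49–62.
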